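# Porcupine Neural Networks: What Every Local Optimum Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

A Porcupine Neural Network (PNN) is a two-layer relu network with unit output weights whose weight vectors are confined to $r$ fixed lines. Existing guarantees for PNNs depend on the sign pattern at which a local search stops. In this paper, we ask which function a PNN has learned when it stops, whatever the sign pattern. For a random target network with $k$ neurons in high dimension, we give an exact answer. Every local optimum of a random PNN reproduces the degree-$n$ harmonic component of the target, shrunk by the factor $\min\{1,\sqrt{2k\log(r/k)/N_n}\}$, where $N_n$ is the dimension of that component. No other choice of lines does better. Thus, the number of lines enters only through its logarithm, and wider targets are easier to approximate. We also show that, for arbitrary targets with bounded gradient energy and in every dimension, the expected gap between the worst local optimum and the global optimum is $O(\log\log r/\log r)$. This rate is tight up to the $\log\log r$ factor.

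## 1 Introduction

The population risk of a two-layer relu network can have bad local optima, even with Gaussian inputs and realizable outputs [2]. Feizi, Javadi, Zhang and Tse [1] proposed to tame this landscape by confining each weight vector to one of $r$ fixed lines in $\mathbb R^d$. They showed that a local optimum of the resulting PNN is global if $d$ linearly independent lines carry weight vectors of both orientations. At such a point they expressed the loss through the Schur complement of a kernel matrix. On this basis they suggested that polynomially many lines suffice to approximate an unconstrained network.

A neuron of a PNN can reverse its direction, but it cannot make a negative contribution to the output. The first property creates bad local optima. The second is invisible to the Schur complement, which is a minimum over coefficients of both signs. This leads to our question: *which function does a PNN compute at an arbitrary local optimum?*

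In Section 6, we answer this question for the random targets considered in [1]. Suppose the target has $k$ random neurons, where $k$ is at most polynomial in $d$, and suppose $k\ll r\le e^{o(d)}$. We show that the loss at every local optimum of a random PNN is

$$
k\sum_{n\ge1}a_n\left(1-\sqrt{\frac{2k\log(r/k)}{N_n}}\right)_+^2+o(k).
$$

Here $a_n$ are the Taylor coefficients of the relu kernel and $N_n\sim d^n/n!$. Moreover, no set of $r$ lines chosen independently of the target does better, even at its global optimum. A PNN therefore resolves about $2k\log(r/k)$ harmonic coefficients, where $k$ is the width of the *target*. A random feature model with signed coefficients resolves about $r$ of them. In particular, a polynomially large PNN cannot make the loss $o(k)$.

The main difficulty is to control all local optima at once. In Section 5, we develop a tool for this purpose which needs no assumption on the target. It also yields a nearly tight, dimension-free bound on how bad a local optimum can be.

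### 1.1 Notation

Throughout, $d\ge2$ and $x\sim\mathcal N(0,I_d)$. The Euclidean norm and inner product are $|u|$ and $u\cdot v$. For functions of $x$, we write $\langle f,g\rangle=\mathbb E[f(x)g(x)]$ and $\|f\|^2=\langle f,f\rangle$. The uniform probability measure on the unit sphere is $\sigma$, and $\|\cdot\|_p$ is the norm of $L^p(\sigma)$. We write $z_+=\mathrm{relu}(z)$ and $z_-=\mathrm{relu}(-z)$. The letters $c,C$ denote positive constants whose values may change. A term $o_P(1)$ tends to zero in probability, and "with high probability" means with probability tending to one.

## 2 Unconstrained Neural Networks

For a unit vector $u$, let $\phi_u(x)=\mathrm{relu}(u\cdot x)$. A two-layer network with unit output weights is a nonnegative combination of such functions. We have $\langle\phi_u,\phi_v\rangle=\kappa(u\cdot v)$, where

$$
\kappa(t)=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\sum_{n\ge0}a_nt^n
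$$

is the arc-cosine kernel [3]. In the notation of [1], $\kappa(t)=(t+\psi(t))/4$. The first coefficients are

$$
a_0=\frac1{2\pi},\qquad a_1=\frac14,\qquad a_2=\frac1{4\pi},\qquad a_4=\frac1{48\pi}.
$$

For $n\ge1$, the coefficient $a_n$ is positive if $n\in\mathcal D:=\{1,2,4,6,\dots\}$ and zero otherwise.

Let $\mathcal V_n$ be the space of functions $|x|\,Y(x/|x|)$, where $Y$ is a spherical harmonic of degree $n$. These spaces are mutually orthogonal. Their dimensions are $N_0=1$ and

$$
N_n=\binom{n+d-2}{n}+\binom{n+d-3}{n-1},\qquad n\ge1 .
$$

We write $f_n$ for the projection of $f$ onto $\mathcal V_n$. Every network $f$ is the sum of its radial part $f_0$ and its components $f_n$ with $n\in\mathcal D$. The component $f_1$ is linear.

## 3 Porcupine Neural Networks

Fix $r$ lines, spanned by unit vectors $u_1,\dots,u_r$. A PNN computes

$$
h(x;W)=\sum_j\mathrm{relu}(w_j\cdot x),
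$$

where each $w_j$ is constrained to a prescribed line. Every line carries at least one neuron, and the assignment is otherwise arbitrary. The PNN is *random* if $u_1,\dots,u_r$ are independent with law $\sigma$.

For a target $y$, the population risk is $L(W)=\|h(\cdot\,;W)-y\|^2$. Let $\mathcal C$ be the convex cone generated by $\phi_{\pm u_1},\dots,\phi_{\pm u_r}$, and define

$$
L^*=\min_{h\in\mathcal C}\|h-y\|^2,\qquad L^{\max}=\sup\{L(W):W\text{ is a local optimum}\}.
$$

Here and below, optimum means minimum. If every line carries at least two neurons, $L^*$ is the globally optimal loss. Otherwise it is a lower bound on that loss.

## 4 Related Work

Reference [1] is the closest work. For $r$ proportional to $d$, its Theorems 9 and 11 bound the loss at local optima that have $d$ lines with mixed orientations. Its Theorem 13 treats regions with no mixed lines, assuming that the target weight vectors sum to zero. The excess term in that bound does not vanish as $r/d$ grows. We assume nothing about orientations and obtain matching upper and lower bounds.

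References [2, 4] construct bad local optima of unconstrained networks. Those of reference [4] persist at every larger width, and for planar targets they can be removed by a linear skip connection. Reference [5] studies the absence of spurious valleys in wide networks whose output weights are trained.

References [6, 7, 8] study random features with signed coefficients. Reference [6] shows that they cannot efficiently fit a single biased neuron. For non-degenerate activations, references [7, 8] show that $r$ features capture the degrees $n$ with $d^n\ll r$, and reference [8] computes the error at the transitions. These results rest on the linearity of least squares and do not apply to a cone. Reference [9] treats $\ell_p$ penalties with $p>1$ through concentration of a dual problem. Our argument is also dual, but the constraints satisfied by a local optimum are not convex.

Several of our ingredients are known. Harmonic expansions of relu networks are used in reference [10]. Reference [11] shows that nonnegativity acts as an implicit $\ell_1$ constraint. The quantity $2k\log(r/k)$ is familiar from sparse recovery [12]. The principle that sampled constraints imply most unsampled ones underlies reference [13]. Our Lemma 4 is a margin bound, proved by symmetrization [14] and a perceptron-type covering [15]. We also use classical Riesz products, hypercontractivity [16] and Gordon's inequality [17].

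## 5 Population Risk Landscapes of Random PNNs

For $R\in L^2$, define a function on the sphere by

$$
G_R(u)=\langle R,\phi_u\rangle .
$$

If $R=h-y$ is the residual, then $G_R(u)<0$ means that adding weight in direction $u$ lowers the loss. We call $R$ *admissible* if, for every $u\in\{\pm u_1,\dots,\pm u_r\}$,

$$
G_R(u)<0\quad\Longrightarrow\quad G_R(-u)=0 .
$$

This property is preserved under positive scaling of $R$.

**Lemma 1.** *At every local optimum, the residual $R=h-y$ is admissible and $\langle R,h\rangle=0$.*

**Proof.** See Section 8.2. ∎

Admissibility allows $G_R$ to be negative in some available directions, and this is how bad local optima arise. However, $G_R(u)-G_R(-u)$ is linear in $u$. If the implication above held on a whole great circle on which $G_R$ is somewhere negative, then $G_R$ would be linear on one half of the circle and zero on the other. This is impossible, since $G_R$ is continuously differentiable. Next, we make this observation quantitative.

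Let $(u,w)$ be a uniformly random orthonormal pair, let $\gamma(t)=G_R(u\cos t+w\sin t)$, and define the random variable

$$
H_R=\sup_{s\ne t}\frac{|\gamma'(s)-\gamma'(t)|}{|s-t|^{1/2}} .
$$

**Proposition 1.** *We always have $H_R\le3\|R\|$. Moreover, with probability at least $1-1/r$ over the lines of a random PNN, every admissible $R$ with $\|R\|=1$ satisfies*

$$
\sigma\{G_R\le-\epsilon\}\le C\Big(\frac\Lambda\epsilon\Big)^{7}\,\frac{\log(e+r\epsilon^2)}{r\epsilon^2}+\mathbb P_{u,w}[H_R>\Lambda]
$$

*for all $0<\epsilon\le\Lambda$. The constant $C$ is absolute.*

**Proof.** See Section 8.3. ∎

The event in Proposition 1 does not involve the target. A first consequence is that all local optima are almost global, uniformly in the dimension.

**Theorem 1.** *Consider a random PNN with $r\ge r_0$ lines. The constants $r_0,c,C$ are absolute.*

*(a) For every $d\ge2$ and every target with $\|y\|^2+\mathbb E|\nabla y|^2\le1$,*

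$$
\mathbb E[L^{\max}-L^*]\le C\,\frac{\log\log r}{\log r}.
$$

*If we only assume $\|y\|\le1$, the bound holds with a square root on the right-hand side.*

*(b) For some $d=\Theta(\log r)$ and some target with $\|y\|^2+\mathbb E|\nabla y|^2\le1$, we have $\mathbb E[L^{\max}-L^*]\ge c/\log r$, however many neurons each line carries.*

**Proof.** See Sections 8.4 and 8.5. ∎

The class in part (a) contains every network $\sum_jc_j\phi_{v_j}$ with $\sum_j|c_j|\le1$, of any width and with any signs. Part (b) shows that no dimension-free bound can decay polynomially in $r$.

## 6 PNN Approximations of Unconstrained Neural Networks

In this section, we identify the function that is learned when the target is a random network.

**Assumption 1.** The target is $y=\sum_{j=1}^k\phi_{v_j}$, where the $v_j$ are independent with law $\sigma$ and are independent of the lines. As $d\to\infty$, we have $k\le d^A$ for a fixed $A\ge1$, $\;r/k\to\infty$, and $\log r=o(d)$.

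Define

$$
\beta_n=\min\left\{1,\sqrt{\frac{2k\log(r/k)}{N_n}}\right\},\qquad
\hat y=y_0+\sum_{n\ge1}\beta_ny_n,\qquad
\mathcal E=\sum_{n\ge1}a_n(1-\beta_n)^2 .
$$

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) For any choice of $r$ lines, $L^*\ge k(\mathcal E-o_P(1))$.*

*(b) For a random PNN, uniformly over all local optima $W$,*

$$
L(W)=k(\mathcal E+o_P(1)),\qquad \|h(\cdot\,;W)-\hat y\|^2=o_P(k).
$$

**Proof.** See Sections 8.6 and 8.7. ∎

The factor $\beta_n$ has a simple interpretation. Matching the radial part forces the PNN to have total weight $k$. It must spread this weight over many more than $k$ lines, since otherwise its own high-degree components spoil the fit. The best such lines correlate with $y_n$ at about $\sqrt{2\log(r/k)}$ standard deviations. Each standard deviation recovers a fraction $\sqrt{k/N_n}$ of $y_n$.

The next corollary follows from $N_n\sim d^n/n!$. For its second part, note that adding lines can only decrease $L^*$.

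**Corollary 1.** *(i) Under Assumption 1, suppose that $k=d^{\alpha+o(1)}$ with $\alpha\notin\mathcal D$ and that $r$ is polynomial in $d$. Then, at all local optima of a random PNN, $L(W)/k\to\sum_{n>\alpha}a_n$ in probability.*

*(ii) For a random target with $k\le d^A$ and any $e^{o(d)}$ lines chosen independently of it, $L^*/k\ge\sum_{n\ge A+1}a_n-o_P(1)$.*

**Example 1.** The first values in part (i) are as follows. They are the same for $r=k\log d$ and for $r=d^{100}$.

| Target width $k=d^{\alpha}$ | Degrees learned | Limit of $L/k$ |
|---|---|---|
| $0\le\alpha<1$ | $0$ | $\frac12-\frac1{2\pi}\approx0.341$ |
| $1<\alpha<2$ | $0,1$ | $\frac14-\frac1{2\pi}\approx0.091$ |
| $2<\alpha<4$ | $0,1,2$ | $\frac14-\frac3{4\pi}\approx0.011$ |

The second row equals $\frac14(1-\frac2\pi)$, the value that the Schur complement bound of [1] gives when $k/r\to0$. The first row shows that no PNN of subexponential size attains this value for a narrow target.

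The radial part $y_0$ does not depend on the target's directions, yet it accounts for most of $\|y\|^2$ when $k$ is large. By itself it achieves a normalized error $\|y-y_0\|^2/\|y\|^2$ of about $(\pi-1)/(k+\pi-1)$. This is why we measure the loss on the scale $k$.

## 7 Conclusion and Future Work

We showed that all local optima of a random PNN are nearly global. For random targets, we found the function that they all compute and showed that random lines are an asymptotically optimal design. In this regime, the loss of a PNN is determined by the nonnegativity of its coefficients, and bad local optima contribute only lower-order terms. Theorem 2 does not cover bounded $r/k$ or exponentially many lines, and a factor $\log\log r$ separates the two parts of Theorem 1. These cases, as well as the empirical risk, are left for future work.

## 8 Proofs

### 8.1 Preliminary Lemmas

Let $P_n$ be the Gegenbauer polynomial of degree $n$ for the sphere in $\mathbb R^d$, normalized by $P_n(1)=1$. We use the following standard facts.

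**(F1)** $\int P_n(u\cdot v)P_m(u\cdot v')\,d\sigma(u)=\mathbf 1\{n=m\}\,P_n(v\cdot v')/N_n$.

**(F2)** Let $t$ be a coordinate of a uniform unit vector. The even moments of $\sqrt d\,t$ are at most those of a standard Gaussian. Hence $\mathbb Ee^{st}\le e^{s^2/(2d)}$, and $\mathbb Ee^{st^2}\le(1-2s/d)^{-1/2}$ for $0\le s<d/2$.

**(F3)** For $0\le\rho\le1$, the Poisson operator $\mathcal P_\rho$ multiplies harmonics of degree $n$ by $\rho^n$. It preserves positivity and integrals. By [16], $\|\mathcal P_\rho F\|_{p'}\le\|F\|_p$ if $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$. In particular, a harmonic $Y$ of degree $n$ satisfies $\|Y\|_s\le(s-1)^{n/2}\|Y\|_2$ for $s\ge2$.

**(F4)** Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb R^{d-1}$. Let $\mathcal A\subset\mathbb R^r$ be a closed set of unit vectors, and let $w(\mathcal A)=\mathbb E\sup_{z\in\mathcal A}\zeta\cdot z$ with $\zeta\sim\mathcal N(0,I_r)$. By [17], with probability at least $1-e^{-\tau^2/2}$,

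$$
\min_{z\in\mathcal A}\Big|\sum_iz_ig_i\Big|\ge\sqrt{d-2}-w(\mathcal A)-\tau .
$$

**Lemma 2.** *Write $\kappa=\sum_nb_nP_n$ and $\phi_{u,n}=(\phi_u)_n$.*

*(i) We have $\langle\phi_{u,n},\phi_{v,n}\rangle=b_nP_n(u\cdot v)$ and $\phi_{v,n}=N_n\int P_n(u\cdot v)\phi_u\,d\sigma(u)$.*

*(ii) The degree-$n$ component $G_n$ of $G_R$ satisfies $\|G_n\|_\infty\le\sqrt{b_n}\|R_n\|$, and $\|G_n\|_s\le N_n^{-1/s}\|R\|$ for $s\ge2$.*

*(iii) For $n\ge2$, we have $|P_n(t)|\le t^2+\frac1{d-1}$ and $|P_n(t)-t^n|\le\frac{2^n}{d-1}$.*

*(iv) We have $b_n\ge0$, $\sum b_n=\frac12$, $b_0\ge\frac1{2\pi}$ and $\sum nb_n\le\frac12$. As $d\to\infty$, $\sum|b_n-a_n|\to0$.*

**Proof.** By the Funk–Hecke and addition formulas, $\phi_{u,n}=\sqrt{b_n/N_n}\sum_lY_l(u)e_l$. Here $(Y_l)$ and $(e_l)$ are orthonormal bases of the degree-$n$ harmonics and of $\mathcal V_n$. This gives (i), the bound on $\|G_n\|_\infty$, and $\|G_n\|_2^2=b_n\|R_n\|^2/N_n$. Interpolation gives the rest of (ii).

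Laplace's formula states that $P_n(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\tau)^n$, where $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Since $\tau$ is symmetric, $|\tau|\le1$ and $\mathbb E\tau^2=1/(d-1)$, part (iii) follows.

The kernel $(u\cdot v)^m$ is positive semidefinite. Therefore

$$
t^m=\sum_{n\le m}c_{mn}P_n(t),\qquad c_{mn}\ge0,\qquad\sum_nc_{mn}=1, \tag{1}
$$

and $c_{mm}\to1$ by (iii). Part (iv) follows from $b_n=\sum_ma_mc_{mn}$ and $\kappa(1)=\kappa'(1)=\frac12$. ∎

**Lemma 3.** *Let $\gamma$ be $2\pi$-periodic with $|\gamma'(s)-\gamma'(t)|\le|s-t|^{1/2}$. Suppose that $\gamma(t)-\gamma(t+\pi)$ is a linear combination of $\cos t$ and $\sin t$, and that $\min\gamma\le-\epsilon$ for some $\epsilon\in(0,1]$. Let $\eta=2^{-13}\epsilon^3$. Then $\gamma(t)\le-\eta/2$ and $|\gamma(t+\pi)|\ge\eta/2$ on an interval of length $\eta/2$.*

**Proof.** Since $\gamma'$ vanishes somewhere, $|\gamma'|\le\sqrt\pi<2$. It therefore suffices to find one $t$ with $\gamma(t)\le-\eta$ and $|\gamma(t+\pi)|\ge\eta$. Suppose there is none, so that

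$$
\gamma(t)\le-\eta\quad\Longrightarrow\quad|\gamma(t+\pi)|<\eta. \tag{2}
$$

After a shift, $\gamma(t)-\gamma(t+\pi)=-B\sin t$ with $B\ge0$. At a minimizer $t_1\in[0,2\pi)$ of $\gamma$, (2) gives $B\sin t_1>\epsilon-\eta$. Hence $B\ge\epsilon/2$, and $t_1$ lies in the interval

$$
I=\{t\in(0,\pi):B\sin t\ge2\eta\}.
$$

By (2), $\gamma$ never equals $-\eta$ on $I$. Thus $\gamma<-\eta$ throughout $I$. Using (2) again, together with the symmetry of $I$ under $t\mapsto\pi-t$, we obtain

$$
|\gamma(t)+B\sin t|<\eta\quad\text{and}\quad|\gamma(-t)|<\eta\qquad\text{for all }t\in I .
$$

Let $\tau=\epsilon^2/256$, so that $\eta=\epsilon\tau/32$ and $[\tau,2\tau]\subset I$. Then

$$
\int_\tau^{2\tau}\big(\gamma'(t)-\gamma'(t-3\tau)\big)\,dt<-B(\sin2\tau-\sin\tau)+4\eta\le-\frac{\epsilon\tau}8 .
$$

However, the integral has absolute value at most $\tau\sqrt{3\tau}<\epsilon\tau/8$. This is a contradiction. ∎

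For $\eta>0$, let

$$
F_\eta(R)=\{u:\ G_R(u)\le-\eta,\ |G_R(-u)|\ge\eta\}.
$$

If $R$ is admissible, this set contains none of the $u_i$.

**Lemma 4.** *For a random PNN, with probability at least $1-1/r$, every admissible $R$ with $\|R\|\le1$ satisfies $\sigma(F_\eta(R))\le C\log(e+r\eta^2)/(r\eta^2)$ for all $\eta>0$.*

**Proof.** Fix an integer $1\le m\le r$. Let $\alpha=m^{-1/2}$ and $p=\frac{4m}r\log_2\frac{9er}m$. Let $E_m$ be the event that some admissible $R$ with $\|R\|\le1$ has $\sigma(F_{3\alpha}(R))>p$.

Draw independent copies $u_1',\dots,u_r'$. Let $E_m'$ be the event that, for some admissible $R$ with $\|R\|\le1$, the set $F_{3\alpha}(R)$ contains at least $pr/2$ of the copies. Since $pr\ge8$, Chebyshev's inequality gives $\mathbb P[E_m]\le2\,\mathbb P[E'_m]$.

Let $V$ consist of the $8r$ functions $\pm\phi_{\pm u_i}$ and $\pm\phi_{\pm u_i'}$. Given $R$, start from $\tilde R=0$. While some $f\in V$ has $\langle R-\tilde R,f\rangle>\alpha$, add $\alpha f$ to $\tilde R$. Each step lowers $\|R-\tilde R\|^2$ by more than $\alpha^2$, so there are at most $m$ steps. At the end, $|G_R-G_{\tilde R}|\le\alpha$ at all the points $\pm u_i,\pm u_i'$. Moreover, $\tilde R$ belongs to a family determined by $V$, of size at most $\binom{8r+m}m\le(9er/m)^m$.

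On $E_m'$, the set $F_{2\alpha}(\tilde R)$ contains at least $pr/2$ of the copies. It contains no $u_i$, because such a point would lie in $F_\alpha(R)$. Now swap each pair $(u_i,u_i')$ independently with probability $\frac12$. This changes neither $V$ nor the joint law. For a fixed $\tilde R$, the configuration just described has probability at most $2^{-pr/2}$ over the swaps. Hence

$$
\mathbb P[E_m]\le2\Big(\frac{9er}m\Big)^m2^{-pr/2}=2\Big(\frac m{9er}\Big)^m ,
$$

and these bounds sum to at most $1/r$.

For $\eta\le1$, apply this with $m=\lceil9/\eta^2\rceil$. If $m>r$, the claimed bound is trivial. If $\eta>1$, the set $F_\eta(R)$ is empty. ∎

### 8.2 Proof of Lemma 1

Let $u\in\{\pm u_i\}$, and consider a neuron on this line with weight vector $su$. It contributes $|s|\phi_{\mathrm{sign}(s)u}$ to $h$. If $s\ne0$, stationarity in $s$ gives $G_R(\mathrm{sign}(s)u)=0$. Multiplying by $|s|$ and summing over neurons gives $\langle R,h\rangle=0$.

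Suppose $G_R(u)<0$. If $s\ge0$, a small increase of $s$ lowers the loss. Therefore $s<0$, and so $G_R(-u)=0$. ∎

### 8.3 Proof of Proposition 1

Write $u(t)=u\cos t+w\sin t$. Then $\gamma'(t)=\langle R,D_t\rangle$, where

$$
D_t(x)=(u'(t)\cdot x)\,\mathbf 1\{u(t)\cdot x>0\}.
$$

The indicators at $s$ and $t$ differ with probability at most $|s-t|/\pi$. This event is independent of the length of the projection of $x$ onto the plane of $u$ and $w$. Hence

$$
\|D_s-D_t\|\le\min\{2,|s-t|\}+\sqrt{2|s-t|/\pi}\le3|s-t|^{1/2},
$$

which proves the first claim.

Since $G_R(u)-G_R(-u)=\langle R,u\cdot x\rangle$ is linear in $u$, Lemma 3 applies to $\gamma/\Lambda$ whenever $G_R(u)\le-\epsilon$ and $H_R\le\Lambda$. It shows that a fraction at least $c(\epsilon/\Lambda)^3$ of the circle lies in $F_\eta(R)$, where $\eta=2^{-14}\epsilon^3/\Lambda^2$. Each point $u(t)$ has law $\sigma$. Averaging over circles gives

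$$
\sigma(F_\eta(R))\ge c(\epsilon/\Lambda)^3\big(\sigma\{G_R\le-\epsilon\}-\mathbb P[H_R>\Lambda]\big).
$$

Combining this with Lemma 4 and $\eta\le\epsilon$ completes the proof. ∎

### 8.4 Proof of Theorem 1(a)

A network $h=\sum q_u\phi_u$ with $q_u\ge0$ satisfies $\|h\|^2\ge b_0(\sum q_u)^2$. Thus $\|h\|\le1$ implies that its total weight is at most $3$. This applies to every local optimum, because Lemma 1 gives $\|h\|^2+\|R\|^2=\|y\|^2\le1$. It also applies to the projection $h^*=\sum q_u^*\phi_u$ of $y$ onto $\mathcal C$, for which we take the coefficient vector of least norm.

Average over the lines. The measure $\mathbb E\sum q_u^*\delta_u$ has a density $\omega$ with respect to $\sigma$, with $\|\omega\|_1\le3$ and $\|\omega\|_\infty\le6r$. Let $f=\int\phi_u\,\omega\,d\sigma=\mathbb Eh^*$. By Jensen's inequality, $\|f-y\|^2\le\mathbb EL^*$.

Consider a local optimum with residual $R$, and let $G=G_R$. Since $\langle R,h\rangle=0$,

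$$
\|f-y\|^2\ge\|R\|^2+2\langle R,f\rangle=\|R\|^2+2\int G\,\omega\,d\sigma. \tag{3}
$$

We bound the last integral from below, on the event of Proposition 1. Let $B=\{G\le-1/\log r\}$. Taking $\Lambda=3$ gives $\sigma(B)\le C(\log r)^{10}/r$. Let $\rho=1-24\log\log r/\log r$. By (F3),

$$
\|\mathcal P_\rho\omega\|_2\le\|\omega\|_{1+\rho^2}\le Cr^{\rho^2/(1+\rho^2)}\le Cr^{1/2-(1-\rho)/4}=\frac{C\sqrt r}{(\log r)^6}.
$$

Since $|G|\le1$, it follows that

$$
\int G\,\mathcal P_\rho\omega\,d\sigma\ge-\frac3{\log r}-\sigma(B)^{1/2}\|\mathcal P_\rho\omega\|_2\ge-\frac C{\log r}.
$$

The cost of smoothing is

$$
\Big|\int G\,(\omega-\mathcal P_\rho\omega)\,d\sigma\Big|=\Big|\sum_n(1-\rho^n)\langle R_n,f_n\rangle\Big|\le3\sum_n(1-\rho^n)\sqrt{b_n}\,\|R_n\|. \tag{4}
$$

We have $(1-\rho^n)^2\le1-\rho^n\le n(1-\rho)$ and $\sum nb_n\le\frac12$. By the Cauchy–Schwarz inequality, (4) is at most $C\sqrt{1-\rho}$.

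Now assume also that $\mathbb E|\nabla y|^2\le1$. The space $\mathcal V_n$ is orthogonal to all polynomials of degree less than $n$. Hence $\sum_{n\ge j}\|y_n\|^2$ is at most the squared norm of the part of $y$ of Hermite degree at least $j$. Summing over $j\ge1$ gives $\sum n\|y_n\|^2\le\mathbb E|\nabla y|^2\le1$. Since $\|R_n\|\le3\sqrt{b_n}+\|y_n\|$, the bound (4) is then at most $C(1-\rho)$.

Insert these estimates into (3). The event of Proposition 1 fails with probability at most $1/r$, and $L^{\max}\le1$ always. Taking expectations completes the proof. ∎

### 8.5 Proof of Theorem 1(b)

Let $d=\lceil C_0\log r\rceil$ and $m=\delta d$, where $C_0$ is a large constant and $\delta$ is a small one. The constants $c,C$ below do not depend on $\delta$, and $r$ is taken large after $\delta$ is fixed.

**The target.** Let $t=u\cdot e_1$ with $u\sim\sigma$. Choose $\rho$ so that $\mathbb P[|t|\ge\rho]=m/r$, and let $X(u)=d(t^2-\rho^2)$. By (F2), $\rho\le\frac12$. Since $m/r\to0$, we have $d\rho^2\to\infty$.

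The density of $dt^2$ is proportional to $s^{-1/2}(1-s/d)^{(d-3)/2}$. Its logarithmic derivative is at most $-\frac14$ everywhere and at least $-2$ on $[1,d/2]$. Its value at $d\rho^2$ is therefore of order $m/r$, and for all $s\ge0$,

$$
\mathbb P[X\ge1]\ge c\frac mr,\qquad
\mathbb P[X\ge s]\le C\frac mre^{-s/4},\qquad
\mathbb P[X\ge-s]\le C\frac mre^{2s}. \tag{5}
$$

The last bound extends beyond $s=d\rho^2-1$ because $\mathbb P[dt^2\ge1]\ge c$.

Let $\Phi=\mathbb E[\phi_u\mid X(u)\ge0]$ and

$$
D=\Big(\frac1d-\rho^2\Big)\frac{\phi_{e_1,0}}{b_0}+\Big(1-\frac1d\Big)\frac{\phi_{e_1,2}}{b_2}.
$$

By Lemma 2(i), $G_D=X/d$. Take $y=M\Phi+D$, where $M=c_1\delta$ for a small constant $c_1$. This target is an even function. The function $\Phi$ is 1-Lipschitz, and every $f\in\mathcal V_n$ satisfies $\mathbb E|\nabla f|^2=\frac{1+n(n+d-2)}d\|f\|^2$. Thus $\|y\|^2+\mathbb E|\nabla y|^2\le C$, and rescaling $y$ affects only the constants.

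**A local optimum.** Let $h=\sum_i\mathrm{relu}(s_iu_i\cdot x)$ minimize the loss over $s\in\mathbb R^r$, and split each $s_i$ equally among the neurons of line $i$. This is a local optimum of the PNN. Indeed, $G_R(\mathrm{sign}(s_i)u_i)=0$ if $s_i\ne0$, and $G_R(\pm u_i)\ge0$ if $s_i=0$. Hence all nearby weights give a function $h'$ with $\langle R,h'-h\rangle\ge0$.

The even part of $h$ belongs to $\mathcal C$, and $y$ is even. Removing the odd part of $h$ therefore gives

$$
L^{\max}-L^*\ge\frac14\Big|\sum_is_iu_i\Big|^2. \tag{6}
$$

Write $X_i=X(u_i)$. Up to an additive constant, the loss is

$$
J(s)=\|h-M\Phi\|^2-\frac2d\sum_i|s_i|X_i .
$$

At the point $s_i^\circ=(M/m)\mathbf 1\{X_i\ge0\}$, the first term has expectation at most $M^2/m$. By (5), with high probability at least $cm$ indices have $X_i\ge1$. So with probability at least $0.9-o(1)$,

$$
J(s)\le J(s^\circ)\le\frac{10M^2}m-\frac{cM}d\le-\frac{c\delta}d ,
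$$

and then $\sum|s_i|X_i\ge c\delta$. By (5), $\sum(X_i)_+^2\le Cm$ with probability at least $0.9$. The Cauchy–Schwarz inequality then gives $|s|^2\ge c\delta/d$.

**No cancellation in (6).** The component of $u_i$ orthogonal to $e_1$ can be written as $\chi_ig_i/\sqrt d$, where the $g_i$ are standard Gaussian and independent of the $X_i$. If $C_0$ is large, then with high probability $\chi_i\in[\frac12,2]$ for all $i$.

Let $Z_i=2(X_i)_+-\frac12(X_i)_-$, and let $\mathcal A$ be the set of unit vectors $z$ with $\sum|z_i|Z_i\ge0$. This set depends only on the $X_i$. On the events above, it contains the normalization of $(\chi_is_i)_i$.

For $z\in\mathcal A$, we have $\zeta\cdot z\le\sum|z_i|(|\zeta_i|+Z_i)$. Consequently,

$$
\mathbb E\,w(\mathcal A)^2\le r\,\mathbb E(|\zeta_1|+Z_1)_+^2\le r\,\mathbb E\big[(|\zeta_1|+2X_+)^2\,\mathbf 1\{X\ge-2|\zeta_1|\}\big]\le C\delta d,
$$

where we used (5) and set $w(\emptyset)=0$. For small $\delta$, we have $w(\mathcal A)\le\sqrt d/4$ with probability at least $0.9$. Applying (F4) with $\tau=\sqrt d/4$ gives $|\sum s_iu_i|\ge c|s|$.

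All these events hold together with probability at least $\frac12$. On their intersection, (6) is at least $c\delta/d$. ∎

### 8.6 Proof of Theorem 2(a)

In this subsection and the next, constants may depend on $A$. Let $T=r/k$ and $\lambda^2=2\log T$, so that $\lambda\to\infty$ and $\lambda^2=o(d)$. Convergence in probability can be checked along subsequences. We may therefore assume that

$$
\alpha_n=\lim\lambda\sqrt{k/N_n}\in[0,\infty]
$$

exists for every $n\ge1$. Note that $\alpha_n=0$ for $n\ge A+1$, and that $k\to\infty$ if some $\alpha_n$ is positive.

For $n\ge1$, the variable $\|y_n\|^2=b_n\sum_{j,l}P_n(v_j\cdot v_l)$ has mean $b_nk$ and variance at most $2b_n^2k^2/N_n$. Since $N_n\ge d$, Lemma 2(iv) gives

$$
\sum_{n\ge1}\Big|\frac{\|y_n\|^2}k-a_n\Big|=o_P(1). \tag{7}
$$

Thus $\|\hat y-y\|^2=k(\mathcal E+o_P(1))$, and $\|y-y_0\|^2\le k$ with high probability. We work on the latter event.

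We will show that, uniformly over all $h\in\mathcal C$ with $\|h-y\|^2\le k$,

$$
\|h-y\|^2\ge\|\hat y-y\|^2+\|h-\hat y\|^2-o_P(k). \tag{8}
$$

Since $\mathcal E<\frac12$, this proves part (a).

**The weights are spread out.** List the $2r$ directions as $u_1,\dots,u_{2r}$. Write $h=\sum q_i\phi_{u_i}$ with $q_i\ge0$, and let $M=\sum q_i$. Comparing radial parts gives $|M-k|\le\sqrt{2\pi k}$. We also have $\|h-h_0\|\le2\sqrt k$.

Apply (1) with $m=2\lceil A\rceil$. By (F2), $c_{m0}=\mathbb Et^m\le C/k$. Since $m$ is even and the $q_i$ are nonnegative,

$$
|q|^2\le\sum_{i,l}q_iq_l(u_i\cdot u_l)^m=c_{m0}M^2+\sum_{n=2,4,\dots,m}\frac{c_{mn}}{b_n}\|h_n\|^2\le Ck. \tag{9}
$$

This step requires no separation between the lines.

**Few directions correlate with $y_n$.** Fix $n\in\mathcal D$ with $\alpha_n<1$, and fix $\vartheta>\alpha_n$. Let $X_i=\sum_jP_n(u_i\cdot v_j)$ and $s=\lambda^2/\vartheta=o(d)$. We claim that

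$$
\log\mathbb Ee^{sP_n(t)}\le(1+o(1))\frac{s^2}{2N_n}.
$$

For $n=1$, this is (F2). For $n\ge2$, we use $e^z\le1+z+\frac12z^2e^{|z|}$ and

$$
\mathbb E\big[P_n^2e^{s|P_n|}\big]\le\frac1{N_n}+\|P_n\|_4^2\,\big\|e^{s|P_n|}-1\big\|_2=\frac{1+o(1)}{N_n}.
$$

The last step follows from (F3), Lemma 2(iii) and (F2).

By the claim, $\log\mathbb Ee^{sX_i}\le\lambda^2/2$ for large $d$. Since $z_+^2\le2e^{sz}/s^2$, we obtain

$$
\mathbb E\sum_i(X_i-\vartheta)_+^2\le\frac{4r}{s^2}\,e^{-\lambda^2/2}=\frac{4k}{s^2}=o(k).
$$

Together with (9) and the Cauchy–Schwarz inequality, this gives

$$
\langle h,y_n\rangle=b_n\sum_iq_iX_i\le b_n\vartheta M+o_P(k).
$$

We always have $M=O(k)$, and $M=(1+o(1))k$ if $\alpha_n>0$. Letting $\vartheta\downarrow\alpha_n$ and using (7), we conclude that $\langle h-\hat y,y_n\rangle\le o_P(k)$.

Finally, consider

$$
\langle h-\hat y,\,y-\hat y\rangle=\sum_{n\in\mathcal D}(1-\beta_n)\langle h-\hat y,y_n\rangle .
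$$

Each term with $\alpha_n<1$ is at most $o_P(k)$. So is each term with $\alpha_n\ge1$, because then $\beta_n\to1$. The terms with $n>n_0$ contribute at most $C\sqrt k\,(\sum_{n>n_0}\|y_n\|^2)^{1/2}$. By (7), this is an arbitrarily small multiple of $k$ when $n_0$ is large. Hence the sum is at most $o_P(k)$, which is equivalent to (8). ∎

### 8.7 Proof of Theorem 2(b)

We first construct an infinitely wide network that is close to $\hat y$ and whose directions are not too concentrated. We then compare every local optimum with this network.

**Lemma 5.** *Fix $\theta\in(0,1)$ and $p\in(1,2]$. There is a function $\omega\ge0$ on the sphere, depending on the target, such that with high probability $\|\omega\|_1\le2$ and $\|\omega\|_p\le2T^{\theta(p-1)}$. Moreover, $f=k\int\phi_u\,\omega\,d\sigma$ satisfies*

$$
\Big\|f-y_0-\theta\sum_{n\ge1}\beta_ny_n\Big\|=o_P(\sqrt k).
$$

**Proof.** If $\alpha_n=0$ for all $n\in\mathcal D$, take $\omega=1$. Otherwise, let $\ell$ be the largest $n\in\mathcal D$ with $\alpha_n>0$. By (7), the terms with $n>\ell$ have total norm $o_P(\sqrt k)$.

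*Case $\ell=1$.* Let $g\sim\mathcal N(0,I_d)$, $\;\varrho=\mathbb E|g|$ and $\mu=\theta\beta_1(\varrho/k)\sum_jv_j$. By (7),

$$
|\mu|^2=(1+o_P(1))\,\theta^2\beta_1^2\,d/k ,
$$

which is at most $\theta\lambda^2$ with high probability. Define

$$
\omega(u)=\varrho^{-1}\,\mathbb E_g\big[\,|g|\,e^{\mu\cdot g-|\mu|^2/2}\ \big|\ g/|g|=u\,\big].
$$

By Jensen's inequality,

$$
\|\omega\|_p\le\varrho^{-1}\big(\mathbb E_g|g+p\mu|^p\big)^{1/p}\,e^{(p-1)|\mu|^2/2},
$$

and the same holds with $p=1$. Since $|\mu|=o_P(\sqrt d)$, both norm bounds follow.

By a change of variables, $f(x)=(k/\varrho)\,\mathbb E_g\,\mathrm{relu}(g\cdot x+\mu\cdot x)$. The function $z\mapsto\mathbb E_g\,\mathrm{relu}(g\cdot x+z)$ has slope $\frac12$ at zero, and its second derivative lies in $[0,1/|x|]$. Hence

$$
|f-y_0-\theta\beta_1y_1|\le\frac{k(\mu\cdot x)^2}{\varrho|x|}.
$$

The right-hand side has norm at most $Ck|\mu|^2/d=O_P(1)$. This is $o_P(\sqrt k)$, because $k\to\infty$.

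*Case $\ell\ge2$.* Now $N_\ell=O(k\lambda^2)$, so $k/d\to\infty$. The sums below run over $n\in\mathcal D$ with $n\le\ell$. Define the Riesz product

$$
\Omega(u)=\prod_{j=1}^k\big(1+\xi(u\cdot v_j)\big),\qquad \xi=\frac\theta k\sum_n\beta_nN_nP_n .
$$

The coefficient of $P_1$ in $\xi$ is at most $d/k$, and the other coefficients are $O(\lambda^2)$. By Lemma 2(iii), $P_n\ge-C/d$ for even $n\le\ell$. Thus $\min\xi\ge-o(1)$, and $\Omega>0$ for large $d$. We take $\omega=\Omega/Z$, where $Z=\int\Omega\,d\sigma$.

By (F1), $\mathbb E_v[\xi(u\cdot v)\xi(u'\cdot v)]=K(u\cdot u')/k$, where

$$
K=\frac{\theta^2}k\sum_n\beta_n^2N_nP_n .
$$

We have $\beta_\ell^2N_\ell/k\le\lambda^2$, and $N_n/k=O(\lambda^2/d)$ for $n<\ell$. Therefore $K(1)\le(1+o(1))\theta^2\lambda^2$. Since $\mathbb E\xi=0$ and $\min\xi\ge-o(1)$, Taylor's theorem gives

$$
\mathbb E\|\Omega\|_p^p\le\Big(1+(1+o(1))\frac{p(p-1)K(1)}{2k}\Big)^k\le T^{(1+o(1))p(p-1)\theta^2}.
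$$

Since $\theta^2<\theta$, Markov's inequality gives $\|\Omega\|_p\le T^{\theta(p-1)}$ with high probability.

Next, write $\Omega=1+\sum_j\xi(u\cdot v_j)+\Omega'$. Products over distinct subsets of the indices $j$ are uncorrelated. Hence

$$
\mathbb E[\Omega'(u)\Omega'(u')]=Q(K(u\cdot u')),\qquad Q(z)=(1+z/k)^k-1-z .
$$

Note that $|Q(z)|\le z^2e^{|z|}$ and $|Q'(z)|\le|z|e^{|z|}$.

Let $t=u\cdot u'$ for independent uniform $u,u'$. By (F1), $\|K\|_2^2\le K(1)/k$, and so $\|K\|_8=O(\lambda/\sqrt k)$ by (F3). By Lemma 2(iii), $|K(t)|\le o(1)+C\lambda^2t^2$, and so $\|e^{|K|}\|_4=O(1)$ by (F2). It follows that

$$
\mathbb E(Z-1)^2=\mathbb E\,Q(K(t))=O(\lambda^2/k)\to0 .
$$

This proves the norm bounds on $\omega$.

It remains to control the contribution of $\Omega'$ to $f$. We have

$$
\mathbb E\Big\|\int(\phi_u-\phi_{u,0})\,\Omega'\,d\sigma\Big\|^2=\mathbb E\big[Q(K(t))\,(\kappa(t)-b_0)\big]. \tag{10}
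$$

The even part of $\kappa-b_0$ is at most $t^2+\frac1{d-1}$ in absolute value. By Hölder's inequality, it contributes $O(\lambda^2/(kd))=o(1/k)$ to (10).

The odd part is $t/4$. Let $\tilde K(t)=\max\{|K(t)|,|K(-t)|\}$, and note that $|K(t)-K(-t)|\le2d|t|/k$. By the symmetry of $t$,

$$
\big|\mathbb E[t\,Q(K(t))]\big|\le\frac dk\,\mathbb E\big[t^2\tilde Ke^{\tilde K}\big]=O\big(\lambda k^{-3/2}\big)=o(1/k).
$$

Thus (10) is $o(1/k)$. Since $k\phi_{u,0}=y_0$ for every $u$, Lemma 2(i) gives

$$
f=y_0+\frac1Z\Big(\theta\sum_n\beta_ny_n+k\int(\phi_u-\phi_{u,0})\,\Omega'\,d\sigma\Big).
$$

The last term has norm $o_P(\sqrt k)$, and $Z=1+o_P(1)$. This proves the lemma. ∎

We now work on the event of Proposition 1, intersected with the event $\|y-y_0\|^2\le k$ and the norm bounds of Lemma 5. Consider any local optimum with $h\ne y$. Let

$$
R=\frac{h-y}{\|h-y\|},\qquad G=G_R,\qquad S=\|G\|_2+k^{-1/2}.
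$$

All estimates below are uniform over local optima.

**Step 1: moments.** We claim that for every fixed $s\ge2$,

$$
\|G\|_s+(\mathbb EH_R^s)^{1/s}\le C_sS. \tag{11}
$$

The series $G=\sum G_n$ converges uniformly by Lemma 2(ii). The restriction $\gamma_n$ of $G_n$ to a great circle is a trigonometric polynomial of degree at most $n$. Hence

$$
H_R\le\sum_n\|\gamma_n''\|_{L^2[0,2\pi]}\le\sum_nn^2\|\gamma_n\|_{L^2[0,2\pi]} .
$$

By the inequalities of Minkowski and Jensen, the left-hand side of (11) is at most $C\sum(1+n^2)\|G_n\|_s$.

Let $n_0=\lceil s(A+4)\rceil$. By (F3), the terms with $n\le n_0$ sum to at most $C_s\|G\|_2$. For $n>n_0$ and $d\ge n_0+2$, we have

$$
N_n\ge\binom{n+d-2}{n_0}\ge\Big(\frac{n+d-2}{n_0}\Big)^{n_0}.
$$

By Lemma 2(ii), the remaining terms sum to at most $C_sd^{3-n_0/s}\le C_sk^{-1/2}$. This proves (11).

**Step 2: the negative part of $G$ is negligible.** Fix $\theta\in(0,1)$ and $1<p<\min\{2,1/\theta\}$, so that $\theta(p-1)<1-1/p$. Choose $\delta\in(0,\frac1{17})$ small and $s\ge1/\delta$ large enough that

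$$
\theta(p-1)<(1-17\delta)\Big(1-\frac1p-\frac1s\Big). \tag{12}
$$

Apply Proposition 1 with $\epsilon=ST^{-\delta}$ and $\Lambda=ST^{\delta}$. Since $S^2\ge1/k$, we have $r\epsilon^2\ge T^{1-2\delta}$. By (11) and Markov's inequality,

$$
\sigma\{G\le-ST^{-\delta}\}\le CT^{-1+16\delta}\log(e+T)+C_sT^{-s\delta}\le CT^{-1+17\delta}.
$$

Let $\omega$ be the function of Lemma 5. Hölder's inequality, (11) and (12) give

$$
\int G_-\,\omega\,d\sigma\le2ST^{-\delta}+\|G\|_s\|\omega\|_p\big(CT^{-1+17\delta}\big)^{1-1/p-1/s}=o(S). \tag{13}
$$

The same estimate holds with $\omega$ replaced by $1$.

**Step 3: $S=O(k^{-1/2})$.** By Lemma 1, $\langle R,y\rangle=-\|h-y\|\le0$. Hence

$$
\int G\,d\sigma=\frac{\langle R,y_0\rangle}k\le\frac{\|y-y_0\|}k\le k^{-1/2}.
$$

By (13) with $\omega=1$, we get $\|G\|_1\le k^{-1/2}+o(S)$. Hölder's inequality and (11) then give

$$
(S-k^{-1/2})^3=\|G\|_2^3\le\|G\|_1\|G\|_4^2\le C\big(k^{-1/2}+o(S)\big)S^2 .
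$$

This forces $S\le Ck^{-1/2}$.

**Step 4: comparison.** By (13) and Step 3, $\langle R,f\rangle=k\int G\,\omega\,d\sigma\ge-o(\sqrt k)$. Therefore

$$
\|h-y\|=\langle R,f-y\rangle-\langle R,f\rangle\le\|f-y\|+o(\sqrt k)\le\|\hat y-y\|+(1-\theta)\sqrt k+o_P(\sqrt k).
$$

Since $\theta<1$ is arbitrary, $L^{\max}\le k(\mathcal E+o_P(1))$. In particular, with high probability every local optimum has $\|h-y\|^2\le k$. Inequality (8) now gives both the matching lower bound and $\|h-\hat y\|^2=o_P(k)$. ∎

## References

[1] S. Feizi, H. Javadi, J. Zhang and D. Tse. Porcupine neural networks: (almost) all local optima are global. arXiv:1710.02196, 2017. Conference version in *NeurIPS*, 2018. Theorem numbers refer to the arXiv version.

[2] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

[3] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

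[4] J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

[5] L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

[6] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[8] H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.

[9] M. Celentano, T. Misiakiewicz and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

[10] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

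[11] M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 2013.

[12] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the AMS*, 2009.

[13] G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.

[14] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

[15] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

[16] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.

[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
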